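# On sharp non-ergodic convergence rates of the alternating direction method of multipliers under one-sided and unequal growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-ergodic $O(1/k)$ estimate of He and Yuan for the alternating direction method of multipliers treats the primal variables and the multiplier as one vector. We determine how the rate depends on the two sides separately, for convex problems with a saddle point and under the usual rank conditions. If the primal or the dual augmented Lagrangian alone has growth of order $p\ge2$, then the squared residual is $o(k^{-1-2/p})$, and the last iterate of that side is within $o(k^{-1/p})$ of its solution set. If the two sides have growth of orders $p$ and $q$ at the limit point, where $2\le p\le q$ and $q>2$, these rates become $O(k^{-1-2\gamma})$ and $O(k^{-\gamma})$ with $\gamma=q/(p(q-2))$. Fixed problems with three linear constraints show that all these exponents are optimal.

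**Keywords.** Alternating direction method of multipliers, convergence rate, non-ergodic, Hölderian growth, convex programming.

## 1 Introduction

The alternating direction method of multipliers (ADM) of Glowinski and Marrocco [8] and Gabay and Mercier [7] solves the separable convex problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\}. \tag{1.1}$$

Here $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$ and $b\in\Re^m$. The functions $\theta_1,\theta_2$ are closed, proper and convex, so they may include set constraints. Following He and Yuan [11], we consider the scheme

$$x^{k+1}=\arg\min_x\Big\{\theta_1(x)+\frac\beta2\Big\|Ax+By^k-b-\frac{\lambda^k}\beta\Big\|^2+\frac12\|x-x^k\|_G^2\Big\}, \tag{1.2a}$$

$$y^{k+1}=\arg\min_y\Big\{\theta_2(y)+\frac\beta2\Big\|Ax^{k+1}+By-b-\frac{\lambda^k}\beta\Big\|^2\Big\}, \tag{1.2b}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b), \tag{1.2c}$$

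with $\beta>0$ and $G\succeq0$. *Throughout, we assume that the Lagrangian of (1.1) has a saddle point, that $G+\beta A^TA\succ0$, and that $B$ has full column rank.* We write $u=(x,y)$, $w=(u,\lambda)$ and

$$\|w\|_H^2=\|x\|_G^2+\beta\|By\|^2+\tfrac1\beta\|\lambda\|^2. \tag{1.3}$$

After their ergodic estimate [10], He and Yuan [11] proved that $\|w^k-w^{k+1}\|_H^2=O(1/k)$. Davis and Yin [3] refined this to $o(1/k)$ for the original ADM, and Gu and Yang [9] found the best constant for the underlying proximal point method. These arguments add up the primal and dual blocks of (1.3). However, a primal problem may be well conditioned while its dual is very flat, or conversely. We ask whether good behavior of one side alone improves the non-ergodic rate, and how the two sides combine when they are unequal.

The closest results that we know are of two kinds. The first kind uses a condition on the primal-dual pair. Quadratic growth of the smoothed gap [17], or uniform quadratic growth of both augmented Lagrangians, gives linear convergence [5, 6]. Hölder regularity of the iteration map gives polynomial rates [2]. The second kind assumes strong convexity or smoothness of one function, and obtains a squared residual $O(1/k^2)$ or $o(1/k^2)$ for a restricted range of the penalty [4, 18]. For unrestricted penalties and a strongly convex function, Theorem 2.1 of [4] bounds the squared error by $o(1/k)$ at the best iterate, but only by $o(1/\sqrt k)$ at the last one.

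We use only growth of the augmented Lagrangians at a saddle point (Definition 2.1), and we allow every $\beta>0$. Suppose that one side, primal or dual, has growth of order $p\ge2$ at some saddle point. Let $d_k$ be the distance from its $k$-th iterate to its solution set. With no condition on the other side, we prove that

$$d_k=o(k^{-1/p}),\qquad \|w^k-w^{k+1}\|_H^2=o(k^{-1-2/p}). \tag{1.4}$$

Thus the last iterate achieves the exponent $1/p$ that the ergodic analysis gives for averages.

Suppose next that, at the limit $w^\infty$ of the iterates, this side has growth of order $p$ and the other has growth of order $q\ge p$, with $q>2$. Then

$$\|w^k-w^\infty\|=O\big(k^{-\frac1{q-2}}\big),\quad d_k=O(k^{-\gamma}),\quad \|w^k-w^{k+1}\|_H^2=O(k^{-1-2\gamma}),\quad \gamma=\frac{q}{p(q-2)}. \tag{1.5}$$

The first estimate in (1.5) comes from a standard argument. That argument sees only the worse order $q$, and gives the other two estimates with $1/(q-2)$ in place of $\gamma$. The gain by the factor $q/p$ is the new part. We also show that no $O$ in (1.5) can be replaced by $o$, and that the exponents in (1.4) cannot be increased.

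## 2 Preliminaries

This section collects the standard facts that we need and outlines the argument.

### 2.1 Notations

Let $\theta(u)=\theta_1(x)+\theta_2(y)$ and $L(u,\lambda)=\theta(u)-\lambda^T(Ax+By-b)$. The saddle points of $L$ form a product set $\Omega^*=U^*\times\Lambda^*$, and $\theta^*$ denotes the optimal value. We put

$$\xi=G^{1/2}x,\quad \eta=\sqrt\beta By,\quad \mu=\lambda/\sqrt\beta,\quad v=(\xi,\eta),\quad z=(\xi,\eta+\mu).$$

The symbol $\Delta$ denotes the backward difference, as in $\Delta w^k=w^k-w^{k-1}$. We also set

$$P(i,j)=\|v^i-v^j\|^2,\quad D(i,j)=\|\mu^i-\mu^j\|^2,\quad N=P+D,\quad \ell_k=L(w^k)-\theta^*. \tag{2.1}$$

Hence $N(i,j)=\|w^i-w^j\|_H^2$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem, the parameters and $w^0$, but never on iteration indices.

### 2.2 Optimality Conditions and Contraction

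For $k\ge1$, the scheme (1.2) says that

$$\begin{gathered}A^T(\lambda^k+\beta B\Delta y^k)-G\Delta x^k\in\partial\theta_1(x^k),\qquad B^T\lambda^k\in\partial\theta_2(y^k),\\ \sqrt\beta(Ax^k-b)=-\eta^k-\Delta\mu^k.\end{gathered} \tag{2.2}$$

As in Lemma 3.1 of [11], monotonicity of $\partial\theta_2$ gives

$$\langle\Delta\eta^k,\Delta\mu^k\rangle\ge0,\quad\text{and hence}\quad\|\Delta w^k\|_H\le\|\Delta z^k\|,\qquad k\ge2. \tag{2.3}$$

A saddle point $w^*$, viewed as a constant sequence, also satisfies (2.2). We therefore allow an index to be the symbol $*$, with $*-1=*$ and $\ell_*=0$.

**Proposition 2.1** *Let each of $i,j$ be a positive integer or $*$. Then*

$$\ell_j-\ell_i\ge\langle\Delta v^i,v^i-v^j\rangle+\langle\Delta\mu^j,\mu^j-\mu^i\rangle+\langle\Delta\eta^i,\Delta\mu^i-\Delta\mu^j\rangle, \tag{2.4}$$

$$N(i,j)+\|\Delta z^i-\Delta z^j\|^2\le N(i-1,j-1), \tag{2.5}$$

$$\|w^i-w^j\|^2\le C\,N(i-1,j-1). \tag{2.6}$$

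*Moreover, $w^k$ converges to some $w^\infty\in\Omega^*$. The numbers $R_k:=\|w^k-w^\infty\|_H$ are non-increasing, and $R_k\le2\|w^k-w^*\|_H$ for every $w^*\in\Omega^*$.*

**Proof.** By (2.2),

$$\sqrt\beta A(x^j-x^i)=-(\eta^j-\eta^i)-(\Delta\mu^j-\Delta\mu^i). \tag{2.7}$$

The two subgradient inequalities at $u^i$ therefore add up to

$$\theta(u^j)-\theta(u^i)\ge\langle\Delta v^i,v^i-v^j\rangle-\langle\mu^i+\Delta\eta^i,\Delta\mu^j-\Delta\mu^i\rangle.$$

Since $\ell_k=\theta(u^k)-\theta^*+\langle\mu^k,\Delta\mu^k\rangle$, this is (2.4).

To obtain (2.5), add (2.4) to its copy with $i$ and $j$ exchanged, and use

$$2\langle a-a',a\rangle=\|a\|^2-\|a'\|^2+\|a-a'\|^2. \tag{2.8}$$

Then (2.6) follows from (2.5), (2.7) and the rank conditions.

Taking $j=*$ and using (2.3), we see that $\{w^k\}$ is bounded and $\|\Delta w^k\|_H\to0$. By (2.2), any cluster point $w^\infty$ lies in $\Omega^*$. Now (2.5) gives $R_k\downarrow0$, and (2.6) gives $w^k\to w^\infty$. The last claim follows from $\|w^\infty-w^*\|_H\le\|w^k-w^*\|_H$. □

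In particular, $N(k,k+n)$ is non-increasing in $k$ for every $n$. The case $n=1$ is the monotonicity theorem of [11].

### 2.3 Growth Conditions and the Ergodic Rate

For $w^*\in\Omega^*$, consider the primal and dual augmented Lagrangian gaps

$$\Phi(u)=L(u,\lambda^*)+\tfrac12\|Ax+By-b\|^2-\theta^*,\qquad \Psi(\lambda)=\theta^*-\inf_u\big\{L(u,\lambda)+\tfrac12\|u-u^*\|^2\big\}.$$

They are nonnegative and vanish on $U^*$ and $\Lambda^*$, respectively. Their sum is a smoothed gap in the sense of [6, 17].

**Definition 2.1** The primal side has *growth of order $p$ at $w^*$* if, for every bounded set, there is $\kappa>0$ such that $\Phi(u)\ge\kappa\operatorname{dist}(u,U^*)^p$ on that set. Growth of the dual side is defined in the same way, with $\Psi$ and $\Lambda^*$.

For example, the primal side has growth of order 2 if $\theta_2$ is strongly convex and $A$ has full column rank. The definition itself only compares points with the solution set, and does not require strict convexity.

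From now on we choose one side. Accordingly, $d_k$ denotes either $\operatorname{dist}(u^k,U^*)$ or $\operatorname{dist}(\lambda^k,\Lambda^*)$.

**Proposition 2.2** *Let the chosen side have growth of order $p$ at $w^*$, and let $\Gamma_k=\|w^k-w^*\|_H$. Then*

$$d_k^p\le C(\Gamma_{k-1}^2-\Gamma_k^2),\qquad k\ge2. \tag{2.9}$$

**Proof.** The vector $e^k=(\beta A^TB\Delta y^k-G\Delta x^k,0)$ is a subgradient of $L(\cdot,\lambda^k)$ at $u^k$. Hence

$$\Psi(\lambda^k)\le-\ell_k+\langle e^k,u^k-u^*\rangle+\tfrac12\|e^k\|^2.$$

By (2.7) and (2.3), $\langle e^k,u^k-u^*\rangle\le-\langle\Delta v^k,v^k-v^*\rangle$. We also have

$$\Phi(u^k)=\ell_k-\langle\Delta\mu^k,\mu^k-\mu^*\rangle+\tfrac1{2\beta}\|\Delta\mu^k\|^2.$$

Adding these relations and using (2.8), we get

$$\Phi(u^k)+\Psi(\lambda^k)\le\tfrac12(\Gamma_{k-1}^2-\Gamma_k^2)+C\|\Delta w^k\|_H^2.$$

Finally, $\|\Delta w^k\|_H^2\le\Gamma_{k-1}^2-\Gamma_k^2$ by (2.3) and (2.5). Since the iterates are bounded, the growth condition gives (2.9). □

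Thus $\sum_kd_k^p<\infty$. By convexity, the average of the first $k$ iterates of the chosen side is within $O(k^{-1/p})$ of its solution set. For the last iterate, (2.9) gives $d_k^p\le C\|\Delta w^k\|_H$, so the known residual estimate yields only $d_k=o(k^{-1/(2p)})$.

### 2.4 Sketch of Proof

The argument has four steps, which occupy Sections 3 to 6.

1). We prove an inequality in which the two blocks advance in different indices:

$$P(i,j)-P(i-1,j)+D(i,j)-D(i,j-1)\le2(\ell_j-\ell_i). \tag{2.10}$$

It transfers bounds on displacements from either block to the other.

2). We deduce, without any growth condition, that the error of one side controls the oscillation of the whole iterate. With $\sigma_t^2:=\frac1t\sum_{i=2t}^{5t}d_i^2$,

$$\|w^k-w^{k+h}\|_H\le C\Big(\sigma_t+\frac htR_t\Big),\qquad1\le h\le t,\quad k\ge4t. \tag{2.11}$$

3). We derive (1.4) and (1.5) by using (2.11) with two lags $h$, one for the residual and one for $d_k$.

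4). We construct problems that attain these rates.

## 3 Transfer

We first prove (2.10), and then sum it against a triangular weight. Comparing an iterate with other iterates is a familiar device in last-iterate analysis, see [15]. Two-sided bounds such as (3.1) below appear for subgradient methods in [12].

**Lemma 3.1** *Inequality (2.10) holds whenever each of $i,j$ is $*$ or an integer at least 2. Moreover,*

$$\Big|\sum_{k=i+1}^j\ell_k\Big|\le\tfrac12R_i^2,\qquad1\le i<j. \tag{3.1}$$

**Proof.** By (2.8), twice the right-hand side of (2.4) equals the left-hand side of (2.10) plus

$$\|\Delta\xi^i\|^2+\|\Delta\eta^i-\Delta\mu^j\|^2+2\langle\Delta\eta^i,\Delta\mu^i\rangle.$$

This is nonnegative by (2.3), which proves (2.10).

Now take $w^*=w^\infty$, and apply (2.10) to the pairs $(*,k)$ and $(k,*)$. For $k\ge2$ we obtain

$$D(k,*)-D(k-1,*)\le2\ell_k\le P(k-1,*)-P(k,*).$$

Summation gives (3.1). □

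For an integer $t\ge1$, let $\alpha_i=\max\{0,t-|i-3t|\}$. Sums weighted by $\alpha_i$ run over $2t<i<4t$, and $\sum_i\alpha_i=t^2$.

**Theorem 3.1** *For $1\le n\le t$, we have*

$$\sum_i\alpha_iD(i,i+n)\le\sum_i\alpha_iP(i-1,i+n)+\sum_{i=2t}^{3t-1}\sum_{j=i+1}^{i+n}P(i,j)+2n^2R_t^2. \tag{3.2}$$

*The same inequality holds with $P$ and $D$ exchanged.*

**Proof.** Let $S_i=\sum_{j=i+1}^{i+n}P(i,j)$, and sum (2.10) over $j=i+1,\dots,i+n$. The $D$ terms telescope, and

$$\sum_{j=i+1}^{i+n}P(i-1,j)\le S_{i-1}+P(i-1,i+n).$$

Therefore

$$D(i,i+n)\le P(i-1,i+n)+S_{i-1}-S_i+2\sum_{r=1}^n(\ell_{i+r}-\ell_i).$$

Multiply by $\alpha_i$ and sum over $i$. Summation by parts gives $\sum_i\alpha_i(S_{i-1}-S_i)\le\sum_{i=2t}^{3t-1}S_i$. It also gives, for every integer $a\ge0$,

$$\sum_i\alpha_i(\ell_{i+a+1}-\ell_{i+a})=\sum_{i=3t+1}^{4t}\ell_{i+a}-\sum_{i=2t+1}^{3t}\ell_{i+a}.$$

By (3.1), this has modulus at most $R_t^2$. Hence $|\sum_i\alpha_i(\ell_{i+r}-\ell_i)|\le rR_t^2$, and (3.2) follows from $2\sum_{r=1}^nr\le2n^2$.

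The relations (2.10) and (3.1) are unchanged if we exchange $P$ with $D$ and replace $\ell$ by $-\ell$ (after renaming $i$ and $j$ in (2.10)). This proves the last assertion. □

## 4 Oscillation

This section proves (2.11). Since solutions need not be unique, small values of $d_i$ and $d_j$ do not force a small displacement. We must also control the motion along the solution set. For this we adapt the classical argument for Fejér monotone sequences whose target set has an interior point, see [1, Chapter 5].

**Lemma 4.1** *Suppose that the primal side is chosen. There are numbers $\tau_k\ge0$ such that $\sum_{k>t}\tau_k\le CR_t$ for all $t$, and*

$$P(i,j)\le C(d_i^2+d_j^2)+N(i,j)^{1/2}\sum_{k=i+1}^j\tau_k,\qquad i<j. \tag{4.1}$$

*If the dual side is chosen, the same holds with $D$ in place of $P$.*

**Proof.** Let $W$ be the span of the vectors $v^*-v^\infty$ with $u^*\in U^*$. Let $\Pi_W$ be the orthogonal projection onto $W$, and put $\tau_k=\|\Pi_W\Delta v^k\|$.

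Fix $u^*\in U^*$ and let $E_k=\|w^k-(u^*,\lambda^\infty)\|_H^2$. Then

$$E_k=R_k^2-2\langle v^k-v^\infty,v^*-v^\infty\rangle+\|v^*-v^\infty\|^2.$$

Both $E_k$ and $R_k^2$ are non-increasing, so

$$2\sum_{k>t}|\langle\Delta v^k,v^*-v^\infty\rangle|\le\big(E_t-\lim_kE_k\big)+R_t^2\le CR_t.$$

Applying this to finitely many vectors $v^*-v^\infty$ that form a basis of $W$ gives $\sum_{k>t}\tau_k\le CR_t$.

For every $u^*\in U^*$ we have $\Pi_{W^\perp}(v^k-v^\infty)=\Pi_{W^\perp}(v^k-v^*)$. This vector therefore has norm at most $Cd_k$. On the other hand, $\|\Pi_W(v^i-v^j)\|$ is bounded both by $N(i,j)^{1/2}$ and by $\sum_{k=i+1}^j\tau_k$. Adding the squares of the two components of $v^i-v^j$ gives (4.1).

For the dual side, use $\mu$ and the saddle points $(u^\infty,\lambda^*)$. □

**Theorem 4.1** *For either choice of side, the assertion (2.11) holds.*

**Proof.** By symmetry, suppose that the primal side is chosen. Put

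$$Z_n=\sum_i\alpha_iN(i,i+n),\qquad Z=\max_{1\le n\le h}Z_n,$$

and let $n\le h$. Since $N(i,i+n)$ is non-increasing in $i$ and $\sum_{l\le i}\alpha_l\ge\alpha_i^2/2$, we have

$$\alpha_iN(i,i+n)^{1/2}\le\sqrt{2Z}. \tag{4.2}$$

Also $\alpha_i\le\alpha_{i-1}+1$, and $N(i,j)^{1/2}\le2R_t$ for $i,j\ge t$. The triangle inequality through $w^i$ thus gives

$$\alpha_iN(i-1,i+n)^{1/2}\le2\sqrt{2Z}+2R_t. \tag{4.3}$$

By Theorem 3.1,

$$Z_n\le\sum_i\alpha_i\big[P(i,i+n)+P(i-1,i+n)\big]+\sum_{i=2t}^{3t-1}\sum_{j=i+1}^{i+n}P(i,j)+2h^2R_t^2.$$

All indices here lie in $[2t,5t]$. We insert (4.1) and bound the three kinds of terms that result.

- Each $d_k^2$ receives a total weight of at most $Ct$. These terms contribute at most $Ct^2\sigma_t^2$.
- In the first sum, each $\tau_k$ occurs for at most $h+1$ values of $i$. By (4.2) and (4.3), these terms contribute at most $C(\sqrt Z+R_t)hR_t$.
- In the double sum, each $\tau_k$ occurs for at most $h^2$ pairs $(i,j)$, each time with a factor at most $2R_t$. These terms contribute at most $Ch^2R_t^2$.

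Maximizing over $n$, we get $Z\le C(t^2\sigma_t^2+h^2R_t^2+hR_t\sqrt Z)$. It follows that $Z\le C(t^2\sigma_t^2+h^2R_t^2)$. For $k\ge4t$, monotonicity gives $t^2N(k,k+h)\le Z_h\le Z$, and (2.11) follows. □

## 5 Non-ergodic Convergence Rates

We begin with a local form of the estimate in [11]. In it, the distance to a solution is replaced by the oscillation over a short window.

**Lemma 5.1** *Let $s,t,h\ge1$ be integers, and let $\varrho=\max_{1\le n\le h}\|w^s-w^{s+n}\|_H$. Then*

$$\|\Delta w^{s+t}\|_H\le\Big(\frac1{\sqrt t}+\frac{\sqrt2}h\Big)\varrho.$$

**Proof.** By (2.5), $\sum_{k=s+1}^{s+t}\|\Delta z^k-\Delta z^{k+n}\|^2\le\varrho^2$ for $1\le n\le h$. Averaging over $n$ and using convexity, we obtain

$$\sum_{k=s+1}^{s+t}\Big\|\Delta z^k-\frac{z^{k+h}-z^k}h\Big\|^2\le\varrho^2.$$

Moreover, $\|z^{k+h}-z^k\|^2\le2N(k,k+h)\le2\varrho^2$. Hence some $k\in(s,s+t]$ satisfies $\|\Delta z^k\|\le\varrho/\sqrt t+\sqrt2\varrho/h$. Monotonicity and (2.3) give $\|\Delta w^{s+t}\|_H\le\|\Delta z^k\|$. □

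**Lemma 5.2** *Let the chosen side have growth of order $p\ge2$ at $w^*\in\Omega^*$. Put $\Gamma_t=\|w^t-w^*\|_H$ and $\rho_t=(\Gamma_tR_t/t)^{1/p}$. Then, for $t\ge1$ and $k\ge5t$,*

$$\|w^k-w^{k+1}\|_H\le\frac{C\rho_t}{\sqrt t},\qquad d_k\le C\rho_t. \tag{5.1}$$

**Proof.** Summing (2.9) gives

$$\sum_{l=i+1}^jd_l^p\le C\Gamma_t\|w^i-w^j\|_H,\qquad t\le i<j. \tag{5.2}$$

In particular, $\sum_{l=2t}^{5t}d_l^p\le C\Gamma_tR_t$. Hölder's inequality then gives $\sigma_t\le C\rho_t$. Since $R_t\le2\Gamma_t$, $p\ge2$ and $\Gamma_tR_t/t$ is bounded, we also have

$$R_t/\sqrt t\le(2\Gamma_tR_t/t)^{1/2}\le C\rho_t. \tag{5.3}$$

Take $s=4t$ and $h=\lceil\sqrt t\,\rceil$ in Lemma 5.1. Then $\varrho\le C\rho_t$ by (2.11) and (5.3). With monotonicity of the residual, this proves the first estimate in (5.1).

We turn to the second. If $R_t\le\rho_t$, it follows from $d_k\le\|w^k-w^\infty\|\le CR_t$. Otherwise $0<\rho_t<R_t$, and we take

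$$h=\lceil t\rho_t/R_t\rceil\in[1,t].$$

By (5.3), $hR_t/t\le\rho_t+R_t/t\le C\rho_t$. Since $k-1\ge4t$, (2.6) and (2.11) give

$$\|w^k-w^{k+n}\|\le C\rho_t,\qquad1\le n\le h. \tag{5.4}$$

Now (5.2), with $i=k$ and $j=k+h$, yields

$$\min_{1\le n\le h}d_{k+n}^p\le\frac{C\Gamma_t\rho_t}h\le\frac{C\Gamma_tR_t}t=C\rho_t^p.$$

Combining this with (5.4), we conclude that $d_k\le C\rho_t$. □

We can now prove the two rates stated in the introduction.

**Theorem 5.1** *If the chosen side has growth of order $p\ge2$ at some saddle point, then (1.4) holds.*

**Proof.** Since $\Gamma_t$ is bounded and $R_t\to0$, we have $\rho_t=o(t^{-1/p})$. Apply (5.1) with $t=\lfloor k/5\rfloor$. □

**Theorem 5.2** *Let $2\le p\le q<\infty$ and $q>2$. If, at $w^\infty$, the chosen side has growth of order $p$ and the other side has growth of order $q$, then (1.5) holds.*

**Proof.** Growth of order $p$ implies growth of order $q$. Apply Proposition 2.2 to both sides with $w^*=w^\infty$. Since $R_k\le C\operatorname{dist}(w^k,\Omega^*)$ by Proposition 2.1, we get

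$$R_k^q\le C(R_{k-1}^2-R_k^2),\quad\text{and hence}\quad tR_{2t}^q\le CR_t^2.$$

The numbers $a_j=2^{j/(q-2)}R_{2^j}$ therefore satisfy $a_{j+1}^q\le Ca_j^2$. They are bounded because $q>2$. Thus $R_k=O(k^{-1/(q-2)})$, and (2.6) gives the first estimate in (1.5).

Finally, $\Gamma_t=R_t$, so $\rho_t=(R_t^2/t)^{1/p}=O(t^{-\gamma})$. The other two estimates follow from (5.1). □

## 6 Sharpness

Slow rotations are the usual source of lower bounds for splitting methods. They are placed in infinitely many orthogonal planes in [3], and are tuned to a given number of iterations in [9]. We place infinitely many of them in nested annuli of one plane. We then add one slowly moving coordinate, which lets us impose the growth conditions without changing the iterates.

**Lemma 6.1** *For every $\gamma>0$, there are a convex function $f:\Re^2\to[0,\infty)$ with $f(0)=0$ and a sequence $\zeta_k=(a_k,c_k)$ such that, for $k\ge1$,*

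$$(a_{k-1}-a_k,\,c_k)\in\partial f(a_k,\,c_{k-1}-c_k),\qquad\|\zeta_k\|\le Ck^{-\gamma}, \tag{6.1}$$

*while*

$$\limsup_kk^\gamma|a_k|>0,\qquad\limsup_kk^{\gamma+1/2}\|\zeta_{k-1}-\zeta_k\|>0. \tag{6.2}$$

**Proof.** *Construction.* For $\delta>0$, let $\chi$ be the projection onto $[-\delta,\delta]$, and set

$$K_\delta(a,c)=ac-\chi(a)\chi(c)+\delta(|a|-\delta)_+-\delta(|c|-\delta)_+.$$

The successive slopes of $K_\delta$ in $a$ are $c-\delta$, $c-\chi(c)$ and $c+\delta$. Those in $c$ are $a+\delta$, $a-\chi(a)$ and $a-\delta$. Hence $K_\delta$ is convex-concave. It vanishes on $[-\delta,\delta]^2$. Define

$$\omega_1=10^{-3},\quad\omega_{j+1}=\omega_j^{3+1/\gamma},\quad\delta_j=\omega_j^{2\gamma},\quad K=\sum_{j\ge1}\omega_jK_{\delta_{j+1}}.$$

Note that $\omega_{j+1}\le\omega_j^3$ and $\delta_{j+1}\le\omega_j^2\delta_j$. Since $K$ is finite and convex-concave, the operator $M=\partial_aK\times\partial_c(-K)$ is maximal monotone [13].

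Let $J(a,c)=(c,-a)$. The functions $K_{\delta_j}$ are locally Lipschitz uniformly in $j$, so one-sided partial derivatives of $K$ can be taken term by term. Every $g\in M(\zeta)$ thus has the form $\sum_j\omega_jg_j$, where $\|g_j-J\zeta\|\le\sqrt2\delta_{j+1}$, and where $g_j=0$ if $\|\zeta\|<\delta_{j+1}$. In all cases $\|g_j\|\le3\|\zeta\|$. Therefore $\|g\|\le4\omega_1\|\zeta\|$, and

$$\|g-\omega_jJ\zeta\|\le\sqrt2\,\omega_j\delta_{j+1}+4\omega_j^3\|\zeta\|\qquad\text{if }\|\zeta\|<\delta_j.$$

We use two consequences:

$$\|g\|\ge\tfrac12\omega_j\|\zeta\|\qquad\text{if }3\delta_{j+1}\le\|\zeta\|<\delta_j, \tag{6.3}$$

$$\|g-\omega_jJ\zeta\|\le\omega_j^2\|\zeta\|\qquad\text{if }\delta_j/5\le\|\zeta\|<\delta_j. \tag{6.4}$$

The zero set of $M$ is convex and contains $0$. By (6.3) it misses arbitrarily small circles about $0$, so it equals $\{0\}$.

Let $\zeta_0=(\delta_1,0)$, and define $\zeta_k$ by the proximal point iteration $\zeta_{k-1}-\zeta_k\in M(\zeta_k)$. Put $\epsilon_k=\|\zeta_{k-1}-\zeta_k\|$. By the basic properties of this iteration [14], $\zeta_k\to0$, the sequence $\epsilon_k$ is non-increasing, and

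$$\|\zeta_k\|^2+\epsilon_k^2\le\|\zeta_{k-1}\|^2. \tag{6.5}$$

The bound $\|g\|\le4\omega_1\|\zeta\|$ also gives $\|\zeta_k\|\ge0.9\|\zeta_{k-1}\|$.

*Upper bound.* Let $k_j$ be the first index with $\|\zeta_k\|<\delta_j$, and $l_j$ the first with $\|\zeta_k\|<3\delta_{j+1}$. Then $k_1=1$, $k_j<l_j<k_{j+1}$ and $\|\zeta_{k_j}\|\ge0.9\delta_j$. By (6.3) and (6.5),

$$\|\zeta_k\|\le\delta_j\exp\big(-\omega_j^2(k-k_j)/10\big),\qquad k_j\le k<l_j. \tag{6.6}$$

Hence $l_j-k_j\le C\omega_j^{-2}\log(1/\omega_j)\le C\omega_{j+1}^{-2}$.

For $l_j<k\le k_{j+1}$, we have $\epsilon_k\ge\epsilon_{k_{j+1}}\ge0.45\,\omega_{j+1}\delta_{j+1}$. By (6.5), the squares of these steps sum to at most $9\delta_{j+1}^2$. Thus $k_{j+1}-l_j\le45\,\omega_{j+1}^{-2}$. Adding these bounds, we obtain $k_j\le C\omega_j^{-2}$ for all $j$.

For $l_j\le k<k_{j+1}$, it follows that $k^\gamma\|\zeta_k\|\le3(k_{j+1}\omega_{j+1}^2)^\gamma\le C$. For $k_j\le k<l_j$, put $r=\omega_j^2(k-k_j)$. Then (6.6) gives $k^\gamma\|\zeta_k\|\le(C+r)^\gamma e^{-r/10}$, which is bounded. This proves the estimate in (6.1).

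*Lower bounds.* Let $m_j=\lfloor\omega_j^{-2}/4\rfloor$. We claim that

$$\|\zeta_k\|\ge0.9\,\delta_je^{-2\omega_j^2(k-k_j)}\ge0.33\,\delta_j,\qquad k_j\le k\le k_j+2m_j.$$

This holds at $k_j$. If it holds at $k-1$, then $\|\zeta_k\|\ge0.9\|\zeta_{k-1}\|\ge\delta_j/5$, so (6.4) gives

$$\|\zeta_{k-1}\|\le\big((1+\omega_j^2)^{1/2}+\omega_j^2\big)\|\zeta_k\|\le e^{2\omega_j^2}\|\zeta_k\|.$$

The claim follows by induction.

Consider the indices $k_j+m_j\le k\le k_j+2m_j$. They satisfy $4k\ge\omega_j^{-2}$, so (6.3) gives

$$\epsilon_k\ge\omega_j\delta_j/7\ge(4k)^{-\gamma-1/2}/7.$$

Suppose that $|a_k|<\delta_j/10$ for all these indices. Then $|c_k|\ge0.3\delta_j$, and $c_k$ has constant sign because $\epsilon_k\le2\omega_j\delta_j$. By (6.4), the differences $a_{k-1}-a_k$ have constant sign and modulus at least $\omega_j\delta_j/4$. So $a_k$ moves by at least $m_j\omega_j\delta_j/4>\delta_j$, which is a contradiction. Hence $|a_k|\ge\delta_j/10\ge(4k)^{-\gamma}/10$ for one of these indices, and (6.2) is proved.

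*The function $f$.* Set $f(a,s)=\max_{|c|\le1}\{K(a,c)+sc\}$. This function is finite and convex. Since $K(a,0)\ge0\ge K(0,c)$, we have $f\ge0$ and $f(0)=0$. By the definition of $\zeta_k$, the maximum at $(a_k,c_{k-1}-c_k)$ is attained at $c_k$, and $a_{k-1}-a_k\in\partial_aK(a_k,c_k)$. This gives the inclusion in (6.1). □

**Theorem 6.1** *Let $2\le p\le q<\infty$, $q>2$ and $\gamma=q/(p(q-2))$, and choose either side. There is a problem (1.1) with $m=3$ and $\Omega^*=\{0\}$ whose chosen side has growth of order $p$ and whose other side has growth of order $q$, with the following property. For $\beta=1$, $G=0$ and a suitable $w^0$, the standing assumptions hold, and*

$$\liminf_kk^{\frac1{q-2}}\|w^k\|>0,\qquad\limsup_kk^\gamma d_k>0,\qquad\limsup_kk^{1+2\gamma}\|w^k-w^{k+1}\|_H^2>0.$$

*Consequently, no $O$ in (1.5) can be replaced by $o$, and neither exponent in (1.4) can be increased.*

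**Proof.** Let the columns of $E$ be an orthonormal basis of a subspace $V\subset\Re^3$. Take $A=I$, $B=-E$, $b=0$ and $\theta_2=0$. For $\lambda^0\in V^\perp$, the scheme (1.2) reduces to Spingarn's iteration [16]:

$$x^k+s^k=Ey^{k-1}+\lambda^{k-1},\quad s^k\in\partial\theta_1(x^k),\quad Ey^k=\Pi_Vx^k,\quad\lambda^k=\Pi_{V^\perp}s^k. \tag{6.7}$$

We first choose the primal side, and let $V$ be the first coordinate axis.

*The iterates.* Take $f$ and $\zeta_k$ from Lemma 6.1. Define positive numbers $\nu_k$ by $\nu_0=1$ and $\nu_{k-1}=\nu_k+\nu_k^{q-1}$. Convexity of $\nu\mapsto\nu^{2-q}$ gives $\nu_k^{2-q}-\nu_{k-1}^{2-q}\le q-2$, so

$$\nu_k\ge(1+(q-2)k)^{-1/(q-2)}. \tag{6.8}$$

With $q'=q/(q-1)$, set $f_1(x)=f(x_1,x_2)+|x_3|^{q'}/q'$ and

$$x^k=(a_k,\,c_{k-1}-c_k,\,\nu_k^{q-1}),\quad s^k=(a_{k-1}-a_k,\,c_k,\,\nu_k),\quad Ey^k=(a_k,0,0),\quad\lambda^k=(0,c_k,\nu_k).$$

By (6.1), these vectors satisfy (6.7) with $f_1$ in place of $\theta_1$.

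*The objective.* Below, a star on a function denotes its convex conjugate. Since $f\ge0$ and $f^*\ge0$, we have $f_1(x^k)\ge\nu_k^q/q'$ and $f_1^*(s^k)\ge\nu_k^q/q$. By (6.1), (6.8) and $p\gamma=q/(q-2)$,

$$|a_k|^p+|c_k|^q\le Ck^{-p\gamma}\le C\nu_k^q.$$

For small $\kappa>0$, the functions $h_1(x)=\kappa\|\Pi_Vx\|^p$ and $h_2(s)=\kappa\|\Pi_{V^\perp}s\|^q$ therefore satisfy

$$h_1(x^k)\le f_1(x^k),\qquad h_2(s^k)\le f_1^*(s^k),\qquad k\ge1.$$

Define

$$f_2=\max\{f_1,h_1\},\qquad\theta_1=\big(\max\{f_2^*,h_2\}\big)^*.$$

Raising a function without changing its value at a point preserves its subgradients at that point. Thus $s^k\in\partial f_2(x^k)$, and Fenchel's equality gives $f_2^*(s^k)=f_1^*(s^k)$. The same observation, applied to $f_2^*$, gives $x^k\in\partial\theta_1^*(s^k)$. Hence $s^k\in\partial\theta_1(x^k)$, and the vectors above are the iterates for $\theta_1$.

*Growth.* We have $f_2^*\le h_1^*$. We also have $h_2\le h_1^*$, because $h_1^*$ is nonnegative on $V$ and infinite elsewhere. It follows that

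$$h_1\le\theta_1\le f_2,\qquad\theta_1^*\ge h_2.$$

In particular, $\theta_1\ge0=\theta_1(0)$, so $w^*=0$ is a saddle point. At this point,

$$\Phi(u)\ge h_1(x)+\tfrac12\|x-Ey\|^2,$$

$$\Psi(\lambda)=\min_s\big\{\theta_1^*(s)+\tfrac12\|s-\lambda\|^2\big\}+\tfrac12\|\Pi_V\lambda\|^2.$$

Since $\|u\|\le C(\|\Pi_Vx\|+\|x-Ey\|)$ and $p\ge2$, we get $\|u\|^p\le C\Phi(u)$ on each bounded set. For every $s$, one of $\|\Pi_{V^\perp}s\|$ and $\|s-\lambda\|$ is at least $\frac12\|\Pi_{V^\perp}\lambda\|$. So $\|\lambda\|^q\le C\Psi(\lambda)$ on each bounded set. This proves both growth conditions, and shows that $\Omega^*=\{0\}$.

*The rates.* The three lower bounds follow from (6.2), (6.8) and

$$\|w^k\|\ge\nu_k,\qquad d_k\ge|a_k|,\qquad\|w^k-w^{k+1}\|_H\ge\|\zeta_k-\zeta_{k+1}\|.$$

For the dual side, replace $(\theta_1,V)$ by $(\theta_1^*,V^\perp)$. In (6.7), this exchanges $x^k$ with $s^k$ and $Ey^k$ with $\lambda^k$. It also exchanges the roles of $h_1$ and $h_2$, so the same estimates apply.

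Finally, $\gamma\to1/p$ as $q\to\infty$ with $p$ fixed. This proves the claim about (1.4). □

**Remark 6.1** The arguments of [11] extend to maximal monotone operators, but Theorem 4.1 does not. To see this, take $V=\{0\}\subset\Re^2$ in (6.7), and replace $\partial\theta_1$ by $M^{-1}$, where $M$ comes from Lemma 6.1 with $\gamma<1/2$. Then $\lambda^k=\zeta_k$, and the primal errors $\|x^k\|=\epsilon_k$ are square summable. So (2.11) and Lemma 5.1 would give $\epsilon_k=O(1/k)$, contrary to (6.2). The use of Lagrangian values in (2.10) therefore cannot be replaced by monotonicity alone.
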